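\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\eproof}{\mbox{}\hfill\rule{7pt}{7pt}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hl}{\underline{h}}
\newcommand{\hu}{\overline{h}}

\begin{document}

\title{Game of Variable Contributions with Ceilings:\\
Gradualism without Symmetry or a Single Stock}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when a two-player stochastic game of contribution with linear costs has
a gradual Markov perfect equilibrium, that is, one in which both players
contribute at locally Lipschitz rates of at most linear growth. Kwon found
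such an equilibrium for identical players who share one stock. He stated that
asymmetry destroys it and speculated that a multidimensional state does so
too. We settle the question for a Nerlove-Arrow game with two noisy stocks,
bounded profits, positive spillovers, and net profits that have a single,
uniformly interior peak in the player's own stock. A gradual equilibrium
exists if and only if both stocks have finite ceilings and one explicit
inequality holds for each player. No symmetry is required. We determine the
closure of the set of gradual equilibrium payoffs and give conditions under
which the loss from the first best stays bounded as the players become
patient. For one stock with a ceiling, we give a counterexample to Kwon's
nonexistence theorem and, under mild regularity, the exact criterion that
replaces it. Without ceilings and with bounded profits, a gradual equilibrium
with $C^2$ payoffs gives each player exactly its stand-alone value, in any
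dimension.

\noindent Keywords: Nerlove-Arrow model, stochastic control game, free rider
problem, gradualism, equalizer strategy
\end{abstract}

\section{Introduction}

A common good often consists of several stocks with different owners. Two
exporters of a commodity may build goodwill through separate campaigns, and
each campaign raises demand for both. Such stocks usually have a ceiling,
since awareness cannot exceed the whole market. Their owners are also rarely
identical. We examine whether free riding in such a setting can take the form
of gradual contribution.

Our point of departure is \citet{Kwon}.\footnote{Statements and numbering refer
to the version dated March 31, 2019 (arXiv:1904.00500).} In his game, two
players can raise one diffusing stock at a linear cost. A player acting alone
would use singular control and reflect the stock at a threshold. Two identical
players, however, have a Markov perfect equilibrium (MPE) in regular controls,
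in which both contribute at finite rates. Kwon places two limits on this
finding. His Theorem 3 states that there is no regular control MPE with $C^2$
payoffs if the players' thresholds differ, and he infers that heterogeneity is
desirable. He also asks whether games with a multidimensional state, such as
those in which each player has its own stock, have regular control MPEs. He
speculates that they do not. We show that both limits fail when the stocks
have ceilings.

We make three contributions. First, we obtain a necessary and sufficient
condition for a regular control MPE in the two-stock counterpart of Kwon's
game, with bounded profits, positive spillovers, and uniformly single-peaked
net profits (Theorem~\ref{thm:main}). Both stocks must have finite ceilings,
and the spillover to each player must be large enough in an explicit sense.
The condition does not compare the players, and it survives small changes in
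costs and profits when it holds strictly. The main step is to prove that in
every such equilibrium each player is indifferent among all of its strategies
at every state.

Second, we find the closure of the set of payoffs of these equilibria, which
is a rectangle (Theorem~\ref{thm:payoff}). Gradualism need not be wasteful:
under the conditions of Corollary~\ref{cor:patient}, the loss from the first
best stays bounded as the discount rate tends to zero. Ceilings are essential
for such gains. If neither player's stock has one and profits are bounded,
then in any dimension a regular control MPE with $C^2$ payoffs leaves each
player exactly where it would be alone (Theorem~\ref{thm:noceiling}).

Third, we return to a single stock. Example 2 has unequal thresholds,
satisfies all the assumptions of Kwon's Theorem 3, and has a continuum of
regular control MPEs with linear payoffs. That theorem is therefore false as
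stated. Under mild additional regularity, Theorem~\ref{thm:one} confirms it
when the state interval is unbounded above and lists all the exceptions
otherwise.

The paper adds to the literature on variable concession games. The
multidimensional models of \citet{GN}, \citet{Steg}, and \citet{FRS} have
equilibria in lump-sum or singular controls. With one state variable,
\citet{CL} obtain a continuum of symmetric regular control equilibria in an
extraction game whose one-player value is infinite. In our game even the
cooperative value is finite. For stopping games, \citet{GKK} find that
asymmetry removes mixing at absolutely continuous rates. \citet{KK} restore
mixing by allowing repeated investments with fixed costs, and \citet{DGM} do
so with stopping intensities driven by local time. Our equilibria use neither
device.

The paper is also related to work on Markov strategies that encourage
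contribution in deterministic games \citep{Wirl,BNP}. The idea of choosing a
strategy that makes the opponent indifferent among all replies comes from
repeated games \citep{BNS,EV,PD}, and \citet{McAvoy} extend strategies of this
kind to discrete-time stochastic games. What is new here is that in the
two-stock diffusion game these strategies give the \emph{only} regular control
equilibria, together with the exact conditions for their existence.

Section~\ref{sec:game} presents the model and the existence criterion.
Section~\ref{sec:impact} studies payoffs and the one-stock game.
Sections~\ref{sec:disc} and~\ref{sec:concl} discuss the results and conclude.
The proofs are in the Appendix.

\section{Variable Contribution Game with Several Stocks}\label{sec:game}

We first set up a general model and treat stocks without ceilings as a
benchmark. We then specialize to two Nerlove-Arrow stocks, give a verification
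theorem, and state the existence criterion.

\subsection{The Model}

The state space is $I=\prod_{l=1}^d(a_l,b_l)$. The uncontrolled state $X$
solves
\[
dX_{lt}=\mu_l(X_{lt})dt+\sigma_l(X_{lt})dW_{lt},\qquad l=1,\dots,d,
\]
where the Wiener processes $W_l$ have constant correlations. Player
$i\in\{1,2\}$ can raise one coordinate, which we call its \emph{stock} and
denote by $s_i$. The two players may share the same coordinate. We write
$\partial_i$ for the derivative in $s_i$ and $j$ for the opponent of $i$. A
stock has a \emph{ceiling} if the upper end of its interval is finite.

Player $i$'s cumulative contribution $\xi_i$ is an adapted, non-decreasing,
c\`adl\`ag process with $\xi_{i0^-}=0$. The controlled state $Z$ is obtained
by adding $d\xi_{it}$ to the equation of $s_i$. Player $i$ receives
\[
V_i(x)=\E^x\Big[\int_0^\infty e^{-rt}\pi_i(Z_t)dt
-k_i\int_{[0,\infty)}e^{-rt}d\xi_{it}\Big],\qquad r,k_i>0.
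\]
Let $\A$ be the generator of $X$ minus $r$, and let
$(Rf)(x)=\E^x\int_0^\infty e^{-rt}f(X_t)dt$. The \emph{net profit}
\[
q_i=\pi_i+\A(k_is_i)
\]
is the profit flow less the cost of financing and maintaining the stock.
Values of functions at boundary points are understood as limits.

\begin{assumption}\label{as:1}
The functions $\mu_l$, $\sigma_l$, and $\pi_i$ are Lipschitz, $\mu_l$ and
$\pi_i$ are $C^1$, and $X$ never leaves $I$. Each $\pi_i$ is bounded above and
non-decreasing in $s_j$, with $R|\pi_i|<\infty$. The set $\{\partial_iq_i=0\}$
has empty interior.
\end{assumption}

A \emph{rate} is a locally Lipschitz function $u_i:I\to[0,\infty)$ with
$u_i(x)\le C(1+|x|)$. It prescribes $d\xi_{it}=u_i(Z_t)dt$. This class contains
the Lipschitz rates of \citet{Kwon}. A pair of rates is a \emph{regular control
MPE} if the following hold from every initial state.
\begin{itemize}
\item The state stays in $I$ when both players use their rates, and also when
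one of them contributes nothing.
\item No player $i$ gains by switching to another process $\xi_i$ under which
the state and its left limits stay in $I$, while $j$ keeps the feedback rule
$u_j$.
\end{itemize}
Thus deviations may be singular and may depend on the history.

\begin{lemma}\label{lem:nec}
Under Assumption~\ref{as:1}, consider a regular control MPE with payoffs
$V_i\in C^2(I)$. Put $w_i=k_i-\partial_iV_i$ and $K_i=\{w_i=0\}$. Then:

(i) $w_i\ge0$ and $u_iw_i=0$.

(ii) $\A V_i+\pi_i+u_j\partial_jV_i=0$.

(iii) $K_1$ and $K_2$ have the same interior, and $u_1=u_2=0$ outside it.
\end{lemma}

A player contributes at a finite rate only where it is indifferent, and it can
be kept indifferent only by the opponent's contributions.

\subsection{Benchmark: Stocks without Ceilings}

Let $U_i$ be player $i$'s \emph{stand-alone value}, the supremum of its payoff
when the opponent never contributes.

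\begin{theorem}\label{thm:noceiling}
Suppose that Assumption~\ref{as:1} holds, $\pi_1$ and $\pi_2$ are bounded, and
neither player's stock has a ceiling. Then every regular control MPE with
$C^2$ payoffs has $V_1=U_1$ and $V_2=U_2$. In particular, such an MPE exists
only if $U_1,U_2\in C^2(I)$ and the stand-alone control regions
$\{\partial_1U_1=k_1\}$ and $\{\partial_2U_2=k_2\}$ have the same interior.
\end{theorem}

The theorem allows exogenous factors and stocks without noise. Its last
condition is the multidimensional form of Kwon's requirement that the two
thresholds agree.

\subsection{Verification Theorem for Two Stocks}

We now give each player its own stock, which depreciates as in \citet{NA}. We
list a player's own stock first in the arguments of $q_i$.

\begin{assumption}\label{as:2}
(i) $I=(0,b_1)\times(0,b_2)$ with $b_i\le\infty$, $s_i=x_i$, and
$\mu_i(x_i)=-\delta_ix_i$ with $\delta_i>0$.

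(ii) $\sigma_i>0$ on $(0,b_i)$, $\sigma_i(0)=0$, and $\sigma_i(b_i)=0$ if
$b_i<\infty$. The correlation $\rho$ of $W_1$ and $W_2$ satisfies $|\rho|<1$.

(iii) $\pi_i$ is bounded and $C^1$ on the closure of $I$, and
$\partial_j\pi_i>0$ there.
\end{assumption}

The volatility has to vanish at a ceiling for the stock to remain below it.
The net profit is now $q_i=\pi_i-(r+\delta_i)k_ix_i$. The next assumption is
Kwon's single-peak condition, imposed uniformly in the opponent's stock.

\begin{assumption}\label{as:3}
For each $x_j$ in the closure of $(0,b_j)$, there is $x_i^*(x_j)$ such that
$\partial_iq_i>0$ for $x_i<x_i^*(x_j)$ and $\partial_iq_i<0$ for
$x_i>x_i^*(x_j)$. There are constants $\bar x_i<b_i$ and $\varepsilon>0$ such
that $x_i^*(\cdot)\le\bar x_i$, and $\partial_iq_i\ge\varepsilon$ whenever
$x_i\le\varepsilon$.
\end{assumption}

Let $\A_j=\frac12\sigma_j(y)^2\partial_y^2-\delta_jy\partial_y-r$, and let
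$R_j$ be the analogue of $R$ for $X_j$ alone. When both stocks have ceilings,
define
\begin{equation}\label{eq:def}
q_i^*(y)=\max_{0\le z\le b_i}q_i(z,y),\qquad
\hl_i=R_jq_i^*,\qquad
m_i=\min_{0\le z\le b_i}q_i(z,b_j).
\end{equation}

\begin{proposition}\label{prop:ver}
Suppose that Assumptions~\ref{as:1} and~\ref{as:2} hold and $b_1,b_2<\infty$.
For each $i$, let $h_i\in C^2(0,b_j)$ be bounded, with $\inf h_i'>0$ and
$\A_jh_i$ Lipschitz, and suppose that
\begin{equation}\label{eq:h}
\A_jh_i+q_i^*\le0,\qquad rh_i(b_j)\le m_i.
\end{equation}
Then the rates
\begin{equation}\label{eq:u}
u_j(x)=-\frac{\A_jh_i(x_j)+q_i(x_i,x_j)}{h_i'(x_j)}
\end{equation}
form a regular control MPE. Against $u_j$, every feasible strategy of player
$i$ yields
\begin{equation}\label{eq:V}
V_i(x)=k_ix_i+h_i(x_j).
\end{equation}
\end{proposition}

Under \eqref{eq:u}, player $j$ contributes faster whenever player $i$'s net
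profit is lower, and the compensation is exact. Below the peak $x_i^*$, a
contribution by $i$ crowds out contributions by $j$, as in Kwon's equilibrium.
Above the peak it raises them. Hence player $i$ is willing to contribute at
states where it never would alone.

\subsection{Regular Control Strategy Equilibria}

Our main result shows that no other mechanism supports gradualism in this
game.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:1}--\ref{as:3} hold. A regular control MPE
exists if and only if $b_1,b_2<\infty$ and
\begin{equation}\label{eq:star}
r\,\hl_i(b_j)\le m_i\qquad\text{for }i=1,2.
\end{equation}
Every regular control MPE has the form \eqref{eq:u}--\eqref{eq:V} for bounded
functions $h_i\in C^2(0,b_j)$ that satisfy $h_i'>0$, $h_i\ge\hl_i$, and
\eqref{eq:h}.
\end{theorem}

Smoothness of the payoffs is a conclusion here. To interpret \eqref{eq:star},
start player $j$'s stock at its ceiling. The harshest response available to
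$j$ is to let the stock decay. The left side is $i$'s average net profit in
that case if its own stock is always at the best level. The most generous
response is to hold the stock at the ceiling. The right side is $i$'s net
profit in that case if its own stock is at the worst level.

\emph{Remark}: The two inequalities are separate, and both sides are
continuous in $k_i$ and in $\pi_i$ under the uniform norm. A strict inequality
therefore survives small changes in costs and profits, symmetric or not.

\emph{Example 1}: Let $r=\delta_i=b_i=1$, let $\sigma_i(y)=\nu_iy(1-y)$, and
let
\[
\pi_i(x)=(2k_i+1)x_i-x_i^2+e_ix_j,
\]
where $\nu_i>0$, $k_i>1/2$, and $e_i>0$ are arbitrary. Each profit is concave
and increases in both stocks. We have $q_i=x_i(1-x_i)+e_ix_j$,
$\hl_i(y)=\frac14+\frac12e_iy$, and $m_i=e_i$. Hence a regular control MPE
exists if and only if
\[
\min\{e_1,e_2\}\ge\tfrac12 .
\]
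The choices $h_i=\hl_i$ and $h_i(y)=\frac12e_i(1+y)$ give, respectively,
\[
u_j(x)=\frac{2}{e_i}\Big(x_i-\frac12\Big)^2
\qquad\text{and}\qquad
u_j(x)=1-\frac{2}{e_i}x_i(1-x_i).
\]

\section{Impact of Ceilings on Efficiency and Asymmetry}\label{sec:impact}

We first find how much the players can gain from gradualism in the two-stock
game. We then revisit the asymmetric game with one stock.

\subsection{Equilibrium Payoffs}

Let $\phi_j$ be the decreasing fundamental solution of $\A_j\phi_j=0$. We have
$\phi_j(b_j)>0$ by Lemma~\ref{lem:bdry} in the Appendix. Under
\eqref{eq:star}, put
\[
\Delta_i=\frac{m_i}{r}-\hl_i(b_j)\ge0,\qquad
\hu_i(y)=\inf_{y\le z<b_j}
\Big\{\hl_i(z)+\Delta_i\frac{\phi_j(z)}{\phi_j(b_j)}\Big\}.
\]

\begin{theorem}\label{thm:payoff}
Suppose that Assumptions~\ref{as:1}--\ref{as:3} hold, $b_1,b_2<\infty$, and
\eqref{eq:star} holds. For each $x\in I$, the closure of the set of payoffs
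$(V_1(x),V_2(x))$ of regular control MPEs is
\[
\prod_{i=1}^2\big[\,k_ix_i+\hl_i(x_j),\;k_ix_i+\hu_i(x_j)\,\big].
\]
\end{theorem}

To describe patient players, let $L_i=\max\partial_j\pi_i$ and
\[
\underline v_i=\max_{0\le z\le b_i}\{\pi_i(z,0)-\delta_ik_iz\},\qquad
\overline v_i=\min_{0\le z\le b_i}\{\pi_i(z,b_j)-\delta_ik_iz\},
\]
where the own stock is again listed first.

\begin{corollary}\label{cor:patient}
Let $b_1,b_2<\infty$.

(i) Suppose that Assumptions~\ref{as:1}--\ref{as:3} hold for all small $r$. If
$\underline v_i<\overline v_i$ for both players, regular control MPEs exist
for all small $r$, and the set of their normalized payoffs $(rV_1(x),rV_2(x))$
converges in Hausdorff distance to
$[\underline v_1,\overline v_1]\times[\underline v_2,\overline v_2]$ as
$r\to0$. If $\underline v_i>\overline v_i$ for some $i$, there is none for
small $r$.

(ii) Under the hypotheses of Theorem~\ref{thm:payoff}, suppose that
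$m_i=q_i(b_i,b_j)$ for both players and that $q_1+q_2$ is largest at
$(b_1,b_2)$. Then in some regular control MPE, $V_1(x)+V_2(x)$ falls short of
the cooperative optimum by at most $\sum_iL_i(b_j-x_j)/(r+\delta_j)$ for every
$x$.
\end{corollary}

The bound in (ii) does not grow without limit as $r\to0$, whereas a permanent
loss of flow profit would cost an amount of order $1/r$. Example 1 satisfies
the hypotheses of (ii) when $e_1,e_2\ge1$.

\subsection{Asymmetric Game with One Stock}

Now let $d=1$ and $I=(a,b)$, so that $q_i(x)=\pi_i(x)+[\mu(x)-rx]k_i$. Let
$\psi$ and $\phi$ be the increasing and decreasing fundamental solutions of
$\A f=0$, and let $S'(x)=\exp(-\int^x2\mu/\sigma^2)$. The four assumptions of
\citet{Kwon} are as follows.
\begin{itemize}
\item[(K1)] $\mu<0$ and $\sigma>0$ are Lipschitz. The variables
$e^{-r\tau}X_\tau^-$, for finite stopping times $\tau$, are uniformly
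integrable, and $\E^x[e^{-rt}X_t^-]\to0$.
\item[(K2)] $\pi_i$ is continuous, strictly increasing, and bounded above, and
$R|\pi_i|<\infty$.
\item[(K3)] $q_i$ increases strictly up to some $x_i^*\in I$ and decreases
strictly afterwards. As $x\to a$, we have $\lim R\pi_i<0$,
$R\pi_i/\phi\to0$, $q_i\to-\infty$, and $q_i\psi'/S'\to0$. As $x\to b$, we
have $q_i\phi'/S'\to0$ and $\lim(Rq_i)'/\phi'>0$.
\item[(K4)] $\mu'+\pi_i'-rk_i\ne0$ almost everywhere.
\end{itemize}
By his Lemma 1 and its proof, under (K1)--(K3) there is exactly one point
$\theta_i\in I$ at which a function of the form $R\pi_i+A\phi$ can have first
derivative $k_i$ and second derivative zero. Moreover, $U_i'=k_i$ on
$(a,\theta_i]$. His Theorem 3 asserts that, under (K1)--(K4) and
$\theta_1\ne\theta_2$, no MPE has Lipschitz rates and $C^2$ payoffs. The
following theorem corrects this assertion.

\begin{theorem}\label{thm:one}
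Let $d=1$. Suppose that Assumption~\ref{as:1} and (K1)--(K3) hold, that $q_i'$
vanishes only at $x_i^*$, and that $\theta_1\ne\theta_2$.

(i) If $b=\infty$, there is no regular control MPE with $C^2$ payoffs.

(ii) If $b<\infty$, the regular control MPEs with $C^2$ payoffs are exactly
the profiles $u_j=(rc_i-q_i)/k_i$ whose constants satisfy
\begin{equation}\label{eq:c}
rc_i\ge q_i(x_i^*)\ \text{ for }i=1,2,\qquad
\sum_{i=1}^2\frac{rc_i-q_i(b)}{k_i}\le-\mu(b).
\end{equation}
Their payoffs are $V_i(x)=k_ix+c_i$. One exists if and only if
$\sum_i[q_i(x_i^*)-q_i(b)]/k_i\le-\mu(b)$.

(iii) In case (ii), suppose that
$P(x)=\pi_1(x)/k_1+\pi_2(x)/k_2+\mu(x)-rx$ is largest at $b$. If the last
inequality in \eqref{eq:c} binds, then $V_1(x)/k_1+V_2(x)/k_2$ is within $b-x$
of its supremum over all feasible pairs of controls.
\end{theorem}

\emph{Example 2}: Let $I=(-\infty,3)$, $r=1$, $\mu=-1$, and
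$\sigma(x)=\min\{1,3-x\}$. The players have the same profit and different
costs:
\[
\pi_1(x)=\pi_2(x)=x-\tfrac14\sqrt{1+x^2},\qquad k_1=1,\qquad k_2=\tfrac9{10}.
\]
In the Appendix we verify (K1)--(K4), the other hypotheses of
Theorem~\ref{thm:one}, and $\theta_1\ne\theta_2$. Taking $c_i=q_i(x_i^*)$ gives
the Lipschitz rates
\[
u_1(x)=\frac{5\sqrt{1+x^2}-2x-\sqrt{21}}{18},\qquad
u_2(x)=\frac{\sqrt{1+x^2}-1}{4}.
\]
Since $u_1(3)+u_2(3)<0.84<1$, the last inequality in \eqref{eq:c} is strict.
The regular control MPEs with $C^2$ payoffs therefore form a triangle in the
$(c_1,c_2)$ plane.

The function $P$ is increasing in this example. By part (iii), some of these
gradual equilibria are arbitrarily close to efficient when the initial stock
is near its ceiling. The elimination of gradual equilibria is thus not in
itself a reason to favor heterogeneity.

\emph{Remark}: Kwon's proof shows that $V_i$ solves
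$\max\{\A V_i+\pi_i,\,V_i'-k_i\}=0$ and then identifies $V_i$ with $U_i$. But
$k_ix+c_i$ solves the same equation whenever $rc_i\ge q_i(x_i^*)$. If
$b=\infty$, this solution is unbounded above and cannot be a payoff. If
$b<\infty$, it can.

\section{Discussions}\label{sec:disc}

\subsection{Dimensionality of the State Variable}

Kwon bases his speculation on the observation that separate stocks create
states in which the players are unequal. The proof of Theorem~\ref{thm:main}
uses exactly these states. When one stock is very low and the other is very
high, the owner of the low stock would make a lump-sum contribution unless the
opponent were contributing too. Gradualism therefore requires a player to
contribute beyond its own peak. Noise then spreads that player's indifference
over the whole state space, so its payoff is linear in its own stock. With
bounded profits this is impossible for an unbounded stock, which confirms the
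speculation for such stocks under Assumptions~\ref{as:1}--\ref{as:3}. With
ceilings, only the constraint \eqref{eq:star} remains.

\subsection{$N$-Player Game}

The construction extends to $N$ players with their own stocks when spillovers
are linear. Let all stocks have ceiling $b$ and depreciation rate $\delta$,
and let $q_i=f_i(x_i)+e_i\sum_{j\ne i}x_j$ with $f_i$ Lipschitz and $e_i>0$.
Put $D_i=-(r+\delta)f_i(x_i)/e_i$ and
\[
u_i=\frac1{N-1}\sum_{j=1}^ND_j-D_i+\alpha_i,
\]
where the constant $\alpha_i$ makes $\min u_i=0$. Then $\sum_{j\ne i}u_j-D_i$
is constant. The oscillation of $u_i$ is at most twice the largest oscillation
of the $D_j$. Hence $u_i\le\delta b$ for all $i$ provided that
\[
\max f_i-\min f_i\le\frac{\delta e_ib}{2(r+\delta)}\qquad\text{for all }i.
\]
The proof of Proposition~\ref{prop:ver} then shows that the state stays in $I$
and that every feasible strategy of player $i$ yields
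$k_ix_i+e_i\sum_{j\ne i}x_j/(r+\delta)$ plus a constant. This gives a regular
control MPE under a sufficient condition that does not depend on $N$.

\subsection{Relation to Equalizer Strategies}

The rule \eqref{eq:u} is a diffusion counterpart of the equalizer strategies
of \citet{BNS}. The limiting rectangle in Corollary~\ref{cor:patient}
corresponds to the square of payoffs that \citet{EV} support in the repeated
prisoner's dilemma. In a repeated game such strategies must remember past
actions. Here the stocks record those actions, so the strategies are Markov in
the payoff-relevant state.

\section{Conclusions}\label{sec:concl}

Neither symmetry nor a single state variable is necessary for gradual
contribution. In the two-stock game under Assumptions~\ref{as:1}--\ref{as:3},
it is possible exactly when the stocks have ceilings and \eqref{eq:star}
holds. In the one-stock game, a ceiling can sustain it despite unequal
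thresholds. In both games it can be nearly efficient.

Our necessary conditions concern two players whose rates are locally Lipschitz
on the whole state space. They do not cover discontinuous rates or equilibria
that combine regular and singular control. Theorem~\ref{thm:main} also relies
on noise and depreciation in both stocks, so it does not decide the question
for the capacity games of \citet{GN} and \citet{Steg}. These cases, and a
necessary condition for three or more players, are natural next steps.

{\small
\begin{thebibliography}{99}
\bibitem[Battaglini et~al.(2014)]{BNP} Battaglini M, Nunnari S, Palfrey TR
(2014) Dynamic free riding with irreversible investments. \emph{Amer. Econom.
Rev.} 104:2858--2871.
\bibitem[Boerlijst et~al.(1997)]{BNS} Boerlijst MC, Nowak MA, Sigmund K (1997)
Equal pay for all prisoners. \emph{Amer. Math. Monthly} 104:303--305.
\bibitem[Borodin and Salminen(1996)]{BS} Borodin AN, Salminen P (1996)
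\emph{Handbook of Brownian Motion: Facts and Formulae} (Birkh\"auser).
\bibitem[Chlebicki and Lindensj\"o(2025)]{CL} Chlebicki P, Lindensj\"o K
(2025) Splitting infinity: a de Finetti game with state-dependent profit rates
and singular control for diffusions. arXiv:2512.17438.
\bibitem[D\'ecamps et~al.(2022)]{DGM} D\'ecamps JP, Gensbittel F, Mariotti T
(2022) Mixed-strategy equilibria in the war of attrition under uncertainty.
arXiv:2210.08848.
\bibitem[Ely and V\"alim\"aki(2002)]{EV} Ely JC, V\"alim\"aki J (2002) A
robust folk theorem for the prisoner's dilemma. \emph{J. Econom. Theory}
102:84--105.
\bibitem[Ferrari et~al.(2017)]{FRS} Ferrari G, Riedel F, Steg JH (2017)
Continuous-time public good contribution under uncertainty: a stochastic
control approach. \emph{Appl. Math. Optim.} 75:429--470.
\bibitem[Georgiadis et~al.(2022)]{GKK} Georgiadis G, Kim Y, Kwon HD (2022) The
absence of attrition in a war of attrition under complete information.
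\emph{Games Econom. Behav.} 131:171--185.
\bibitem[Ghemawat and Nalebuff(1990)]{GN} Ghemawat P, Nalebuff B (1990) The
devolution of declining industries. \emph{Quart. J. Econom.} 105:167--186.
\bibitem[Gilbarg and Trudinger(2001)]{GT} Gilbarg D, Trudinger NS (2001)
\emph{Elliptic Partial Differential Equations of Second Order} (Springer).
\bibitem[Kim and Kwon(2022)]{KK} Kim Y, Kwon HD (2022) Investment in the
common good: free rider effect and the stability of mixed strategy equilibria.
arXiv:2208.11217.
\bibitem[Kwon(2019)]{Kwon} Kwon HD (2019) Game of variable contributions to
the common good under uncertainty. arXiv:1904.00500. Published in \emph{Oper.
Res.}, doi:10.1287/opre.2019.1879.
\bibitem[McAvoy et~al.(2025)]{McAvoy} McAvoy A, Madhushani Sehwag U, Hilbe C,
Chatterjee K, Barfuss W, Su Q, Leonard NE, Plotkin JB (2025) Unilateral
incentive alignment in two-agent stochastic games. \emph{Proc. Natl. Acad.
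Sci. USA} 122.
\bibitem[Nerlove and Arrow(1962)]{NA} Nerlove M, Arrow KJ (1962) Optimal
advertising policy under dynamic conditions. \emph{Economica} 29:129--142.
\bibitem[Press and Dyson(2012)]{PD} Press WH, Dyson FJ (2012) Iterated
prisoner's dilemma contains strategies that dominate any evolutionary
opponent. \emph{Proc. Natl. Acad. Sci. USA} 109:10409--10413.
\bibitem[Steg(2012)]{Steg} Steg JH (2012) Irreversible investment in
oligopoly. \emph{Finance Stoch.} 16:207--224.
\bibitem[Wirl(1996)]{Wirl} Wirl F (1996) Dynamic voluntary provision of public
goods: extension to nonlinear strategies. \emph{Eur. J. Political Econom.}
12:555--560.
\end{thebibliography}}

\appendix
\section{Mathematical Proofs}

The letter $C$ denotes a finite constant that may change from line to line. We
use the following standard facts.

\emph{Comparison.} Additional contributions raise a stock path by path. Indeed,
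the difference of two solutions satisfies a linear equation with bounded
coefficients and a non-decreasing forcing term.

\emph{One-dimensional diffusions} \citep[Chapter II]{BS}. The hitting time
$\tau_z$ satisfies $\E^y[e^{-r\tau_z}]=\phi(y)/\phi(z)$ for $z<y$. Also,
$\phi\to\infty$ at an inaccessible lower endpoint and $\psi\to\infty$ at an
inaccessible upper endpoint. If $\sigma>0$ and $f$ is continuous with
$R|f|<\infty$, then $Rf\in C^2$ and $\A Rf=-f$.

\emph{Strong maximum principle.} Consider a locally uniformly elliptic
operator $\mathcal L$ in divergence form with locally bounded coefficients. A
nonnegative $C^1$ weak solution of $\mathcal Lw\le0$ on a connected open set
is either positive everywhere or identically zero. This follows from the weak
Harnack inequality \citep[Theorem 8.18]{GT}.

We also need an estimate at a ceiling.

\begin{lemma}\label{lem:bdry}
Consider a one-dimensional diffusion with Lipschitz coefficients on $(a,b)$,
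where $b<\infty$, $\sigma>0$, $\sigma(b)=0$, and $\mu(b)<0$. Let $f\in C^2$ be
bounded near $b$, with $F=-\A f$ Lipschitz. Then, near $b$, $f'$ is bounded
and $|\sigma(y)^2f''(y)|\le C(b-y)$. Furthermore, $\phi(b)>0$.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:bdry}}: Near $b$ we have
$(\log S')'=-2\mu/\sigma^2\ge c/(b-y)^2$ for some $c>0$. So $S'$ increases to
infinity and is not integrable at $b$. The equation $\A f=-F$ reads
\[
\Big(\frac{f'}{S'}\Big)'=\frac{rf-F}{\mu}\Big(\frac1{S'}\Big)'.
\]
Thus $f'/S'$ has a limit at $b$, and the limit is zero because $f$ is bounded.
Integrating from $y$ to $b$ gives $|f'(y)|\le\sup_{[y,b)}|(rf-F)/\mu|$. For
$f=\phi$ this yields $|\phi'|\le C\phi$, so $\phi(b)>0$.

The function $\Gamma=\frac12\sigma^2f''=rf-F-\mu f'$ is locally Lipschitz and
bounded near $b$. It satisfies $(\Gamma/S')'=[(r-\mu')f'-F']/S'$ almost
everywhere. Hence
\begin{equation}\label{eq:Gamma}
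\Gamma(y)=-\int_y^b\big[(r-\mu')f'-F'\big](z)\,\frac{S'(y)}{S'(z)}\,dz,
\end{equation}
which is $O(b-y)$. \eproof

\noindent\textbf{Proof of Lemma~\ref{lem:nec}}: The strong Markov property and
It\^o's formula give
\[
\A V_i+\pi_i+u_j\partial_jV_i=u_iw_i.
\]
Player $i$ can make a small lump-sum contribution and then follow $u_i$. This
is not profitable, so $w_i\ge0$. It can also contribute nothing until the time
$\tau$ at which the state leaves a small ball around $x$, capped at one, and
then follow $u_i$. By the displayed equation, the gain is
$\E^x\int_0^\tau e^{-rt}(u_iw_i)(Z_t)dt$. The integrand is continuous and
nonnegative, so $u_iw_i=0$. This proves (i) and (ii).

In the interior of $K_i$, the function $V_i-k_is_i$ is locally independent of
$s_i$. The coefficients of the other coordinates do not involve $s_i$.
Therefore
\begin{equation}\label{eq:flat}
q_i+u_j\partial_jV_i=-\A(V_i-k_is_i)\quad
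\text{is locally independent of $s_i$ in }\operatorname{int}K_i.
\end{equation}
By Assumption~\ref{as:1}, $u_j$ cannot vanish on a nonempty open subset of
$K_i$. So $\operatorname{int}K_i$ lies in the closure of $\{u_j>0\}$, which
lies in $K_j$. By symmetry the two interiors agree. Finally, $\{u_i>0\}$ is an
open subset of $K_i$. \eproof

\noindent\textbf{Proof of Theorem~\ref{thm:noceiling}}: Without ceilings,
every process $\xi_i$ is feasible against $u_j$. The state dominates $X$, and
it does not explode because $u_j$ has linear growth. The opponent's
contributions raise only $s_j$, so they cannot lower $\pi_i$. Hence
$V_i\ge U_i$, and $V_i$ is bounded.

Fix $\eta\in(0,k_i/2)$ and let player $i$ act alone as follows. Whenever the
state is in $K_i$, raise $s_i$ to the first level at which $w_i=\eta$. Such a
level exists, since otherwise $\partial_iV_i>k_i/2$ along a half-line, and
$V_i$ would be unbounded. A jump of size $\zeta$ raises $V_i$ by at least
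$(k_i-\eta)\zeta$. Between jumps the state is outside $K_i$, where
$\A V_i+\pi_i=0$ by Lemma~\ref{lem:nec}. Let $T_n$ be the time of the $n$th
jump. For $T=T_n\wedge t$, It\^o's formula gives
\begin{equation}\label{eq:imp}
V_i(x)+(k_i-\eta)\E^x\int_{[0,T]}e^{-rs}d\xi_{is}
\le\E^x\Big[\int_0^Te^{-rs}\pi_i(Z_s)ds+e^{-rT}V_i(Z_T)\Big].
\end{equation}
So the expected discounted contribution is bounded by a constant $C$ that does
not depend on $n$, $t$, or $\eta$.

If $T_n$ increased to a finite time, the total contribution would be finite
almost surely on that event, and $Z$ would have a left limit in $I$ at that
time. This is impossible because $w_i$ is continuous, $w_i(Z_{T_n^-})=0$, and
$w_i(Z_{T_n})=\eta$. Hence $T_n\to\infty$. Letting $n,t\to\infty$ in
\eqref{eq:imp} gives $V_i\le U_i+C\eta$, and so $V_i=U_i$. The last claim
follows from Lemma~\ref{lem:nec}(iii). \eproof

\noindent\textbf{Proof of Proposition~\ref{prop:ver}}: The function $u_j$ is
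nonnegative, bounded, and locally Lipschitz. At $x_j=y$, the drift of stock
$j$ is
\[
u_j(x)-\delta_jy
=\frac{rh_i(y)-q_i(x_i,y)-\frac12\sigma_j(y)^2h_i''(y)}{h_i'(y)}.
\]
By \eqref{eq:h},
$rh_i(y)\le m_i\le q_i(x_i,b_j)\le q_i(x_i,y)+C(b_j-y)$. Together with
Lemma~\ref{lem:bdry}, this shows that the drift lies between $-\delta_jy$ and
$C(b_j-y)$, uniformly in $x_i$. Also, $\sigma_j(y)\le C\min\{y,b_j-y\}$. Until
the state leaves $I$, the processes $-\log Z_{jt}$ and $-\log(b_j-Z_{jt})$
therefore have bounded volatility and drift bounded above. Neither can reach
$+\infty$ in finite time. So stock $j$ stays in $(0,b_j)$ whatever player $i$
does. The same is true of a stock that receives no contribution.

The function $V_i$ in \eqref{eq:V} is bounded, has slope $k_i$ in $x_i$, and
satisfies $\A V_i+\pi_i+u_j\partial_jV_i=0$. For any feasible $\xi_i$, the
process
\[
e^{-rt}V_i(Z_t)+\int_0^te^{-rs}\pi_i(Z_s)ds-k_i\int_{[0,t]}e^{-rs}d\xi_{is}
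\]
is thus a local martingale starting at $V_i(x)$. We localize and pass to the
limit, using bounded convergence for the first two terms and monotone
convergence for the third. It follows that $\xi_i$ yields exactly $V_i(x)$.
\eproof

\noindent\textbf{Proof of Theorem~\ref{thm:main}}: Suppose first that
$b_1,b_2<\infty$ and that \eqref{eq:star} holds. The difference quotients of
$q_i^*$ lie between $\min\partial_j\pi_i>0$ and $L_i$. Two copies of $X_j$
started at $y<y'$ remain ordered, and their mean difference is
$(y'-y)e^{-\delta_jt}$. Hence
\begin{equation}\label{eq:slope}
0<\frac{\min\partial_j\pi_i}{r+\delta_j}\le\hl_i'\le\frac{L_i}{r+\delta_j}.
\end{equation}
Since $\A_j\hl_i=-q_i^*$, Proposition~\ref{prop:ver} applies with $h_i=\hl_i$.

Conversely, let $(u_1,u_2)$ be a regular control MPE, where the $b_i$ may be
infinite.

\emph{Step 1: The payoffs are bounded and $C^2$.} Contributing nothing is
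feasible, so $\inf\pi_i\le rV_i\le\sup\pi_i$. Let $\tau$ be the exit time from
a ball whose closure lies in $I$. The strong Markov property gives
\[
V_i(x)=\E^x\Big[\int_0^\tau e^{-rt}(\pi_i-k_iu_i)(Z_t)dt
+e^{-r\tau}g(Z_\tau)\Big]\quad\text{with }g=V_i.
\]
On the ball, the generator of $Z$ is uniformly elliptic, and its coefficients
and the running payoff are Lipschitz. For continuous $g$, the right side is
the classical solution of the corresponding Dirichlet problem
\citep[Theorem 6.13]{GT}. By the interior Schauder estimates
\citep[Corollary 6.3]{GT}, being a $C^2$ solution inside the ball is preserved
under bounded pointwise limits of $g$. It therefore holds for every bounded
Borel $g$. So $V_i\in C^2(I)$, and Lemma~\ref{lem:nec} applies.

\emph{Step 2: A formula for increments.} Put $G=V_1-k_1x_1$ and
$Q=q_1+u_2\partial_2V_1$. Then $\A G+Q=0$ and $\partial_1G=-w_1\le0$, and $Q$
is locally Lipschitz. On $\{u_2>0\}$ we have $\partial_1Q=0$ by
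\eqref{eq:flat}. A locally Lipschitz function of one variable has derivative
zero almost everywhere on its zero set. Applying this to $u_2\partial_2V_1$,
we obtain, almost everywhere on each line of constant $x_2$,
\begin{equation}\label{eq:dQ}
\partial_1Q=\gamma:=\partial_1q_1\,\one_{\{u_2=0\}}.
\end{equation}
The function $\gamma$ is bounded.

Let $X$ and $X'$ be uncontrolled processes driven by the same noise and started
at $x=(x_1,x_2)$ and $x'=(x_1',x_2)$, where $x_1<x_1'$. Their second
coordinates agree. The ratio $J_t=(X'_{1t}-X_{1t})/(x_1'-x_1)$ solves
$dJ_t=-\delta_1J_tdt+\beta_tJ_tdW_{1t}$, where $|\beta_t|$ is at most the
Lipschitz constant of $\sigma_1$. Hence $J>0$, its supremum over a finite
horizon is integrable, and
\[
\E J_t=e^{-\delta_1t},\qquad \E J_t^2\le e^{Ct},\qquad \E J_t^{-1}\le e^{Ct},
\]
uniformly in the starting points. Both $|G(X_t')-G(X_t)|$ and
$|Q(X_t')-Q(X_t)|$ are at most $C(1+J_t)$. It\^o's formula and dominated
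convergence give
\begin{equation}\label{eq:inc}
G(x')-G(x)=\E\int_0^\infty e^{-rt}\big[Q(X_t')-Q(X_t)\big]dt.
\end{equation}

\emph{Step 3: Each player contributes somewhere beyond its peak.} Suppose that
$u_2=0$ on $\{x_2>\bar x_2\}$. By Assumption~\ref{as:3},
\[
\gamma(z,y)\ge\varepsilon\one_{\{y>\bar x_2\}}-C\one_{\{z>\varepsilon\}}.
\]
Fix $x_2>\bar x_2$ and take $x_1=\eta$ and $x_1'=2\eta$ in \eqref{eq:inc}.
After dividing by $\eta$, we get
\[
0\ge\int_0^\infty e^{-rt}\Big(
\varepsilon\,\E\big[J_t\one_{\{X_{2t}>\bar x_2\}}\big]
-C\,\E\big[J_t\one_{\{X'_{1t}>\varepsilon\}}\big]\Big)dt.
\]
By the Cauchy-Schwarz inequality, the first expectation is at least
$e^{-Ct}\mathbb P(X_{2t}>\bar x_2)^2$. This bound does not depend on $\eta$
and is positive for small $t$. Since $\E X'_{1t}\le2\eta$, the second
expectation is at most $\min\{1,e^{Ct}(2\eta/\varepsilon)^{1/2}\}$. The
integral is therefore positive for small $\eta$, a contradiction. So $u_2>0$
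somewhere in $\{x_2>\bar x_2\}$. Interchanging the players, $u_1>0$ somewhere
in $\{x_1>\bar x_1\}$.

\emph{Step 4: Indifference holds everywhere.} The open set
$N=\{\partial_1q_1<0\}\cap I$ is connected, because each of its points is
joined within $N$ to the strip $\{x_1>\bar x_1\}$ by raising $x_1$. By Step 3,
$w_1$ has a zero in $N$. Differentiating $\A G+Q=0$ in $x_1$ shows that the
$C^1$ function $w=w_1$ is a weak solution of
\begin{align*}
&\tfrac12\partial_1(\sigma_1^2\partial_1w)
+\rho\,\partial_1(\sigma_1\sigma_2\partial_2w)
+\tfrac12\partial_2(\sigma_2^2\partial_2w)\\
&\qquad-\delta_1x_1\partial_1w
-(\delta_2x_2+\sigma_2\sigma_2')\partial_2w-(r+\delta_1)w=\gamma.
\end{align*}
We have $\gamma\le0$ in $N$, so the strong maximum principle gives $w_1=0$
throughout $N$. By \eqref{eq:flat}, $\partial_1Q=0$ in $N$. Outside $N$ we have
$\gamma\ge0$. Hence $Q$ is non-decreasing in $x_1$, and by \eqref{eq:inc} so is
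$G$. As $\partial_1G\le0$, we conclude that $K_1=I$. Lemma~\ref{lem:nec}(iii)
then gives $K_2=I$.

Thus $V_i=k_ix_i+h_i(x_j)$ for both players. Since $V_i$ is bounded,
$b_i<\infty$ and $h_i$ is bounded.

\emph{Step 5: The constraints on $h_i$.} Lemma~\ref{lem:nec}(ii) now reads
\begin{equation}\label{eq:uh}
\A_jh_i(x_j)+q_i(x_i,x_j)+u_j(x)h_i'(x_j)=0.
\end{equation}
Since $q_i$ is not constant in $x_i$, the derivative $h_i'$ has no zero.
Suppose that $h_i'<0$, and let $p(y)=\min_zq_i(z,y)$. Then $\A_jh_i+p\ge0$, so
$h_i\le R_jp$. But contributing nothing yields at least $R\pi_i$, and
$q_i(x)>p(x_j)$ on $I$ by Assumption~\ref{as:3}. Hence
\[
h_i(x_j)\ge(R\pi_i)(x)-k_ix_i=(Rq_i)(x)>(R_jp)(x_j),
\]
a contradiction. So $h_i'>0$. Then \eqref{eq:uh} gives \eqref{eq:u} and
$\A_jh_i+q_i^*\le0$, and the latter implies $h_i\ge\hl_i$.

The rate $u_i$ is bounded because $I$ is bounded. So, along the equilibrium
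path, $\E^x|Z_{it}-x_i|\le C\sqrt t$ for $t\le1$, uniformly in $x$. For
$T\le1$, equation \eqref{eq:uh} and monotonicity in $x_j$ give
\begin{align*}
h_i(x_j)&=\E^x\Big[\int_0^Te^{-rt}q_i(Z_t)dt+e^{-rT}h_i(Z_{jT})\Big]\\
&\le\frac{1-e^{-rT}}{r}\big[q_i(x_i,b_j)+C\sqrt T\big]+e^{-rT}h_i(b_j).
\end{align*}
Let $x_j\to b_j$ and then $T\to0$. This yields $rh_i(b_j)\le q_i(x_i,b_j)$ for
every $x_i$. Hence $r\hl_i(b_j)\le rh_i(b_j)\le m_i$, which completes
\eqref{eq:h} and proves \eqref{eq:star}. \eproof

\noindent\textbf{Proof of Theorem~\ref{thm:payoff}}: We drop the indices and
put $H=\hl+\Delta\phi/\phi(b)$.

Let $h$ come from an equilibrium. By Theorem~\ref{thm:main}, $g=h-\hl$ is
bounded and nonnegative, with $\A g\le0$ and $g(b)\le\Delta$. Optional
stopping at $\tau_z$ gives $g(y)\ge g(z)\phi(y)/\phi(z)$ for $z<y$. Letting
$y\to b$ shows that $h\le H$. Since $h$ is increasing, $\hl\le h\le\hu$.

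The functions allowed in Proposition~\ref{prop:ver} form a convex set that
contains $\hl$, and $h_1$ and $h_2$ can be chosen separately. It remains to
approximate $\hu$ by such functions. If $\Delta=0$, then $\hu=\hl$, so we
assume $\Delta>0$.

We have $\A H+q^*=0$ and $rH(b)=m$. Lemma~\ref{lem:bdry} gives
$\delta bH'(b)=q^*(b)-m>0$. Also, $H(y)\to\infty$ as $y\to0$. So $H'$ has a
largest zero $y_0\in(0,b)$, with $H'>0$ on $(y_0,b)$ and
$\kappa=H''(y_0)\ge0$. Define $H_n\in C^2(0,b)$ by $H_n=H$ on $[y_0,b)$ and
\[
H_n''(y_0-t)=\kappa(1-nt)^+\qquad\text{for }0<t<y_0.
\]
At $y=y_0-t$ we have $-\kappa\min\{t,1/n\}\le H_n'(y)\le0$,
$H_n(y)\ge H(y_0)$, and $q^*(y)\le q^*(y_0)$. Subtracting the equation for $H$
at $y_0$ and using that $\sigma^2$ is Lipschitz, we get
\begin{align*}
(\A H_n+q^*)(y)&\le\tfrac{\kappa}{2}\big[\sigma(y)^2(1-nt)^+-\sigma(y_0)^2\big]
+\delta b\kappa\min\{t,1/n\}\\
&\le\kappa\min\{t,1/n\}\big[C-\tfrac n2\sigma(y_0)^2\big].
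\end{align*}
This is nonpositive for large $n$. Moreover, $H_n$ is bounded, $\A H_n$ is
Lipschitz, and $H_n'\ge-\kappa/n$. By \eqref{eq:slope}, for each
$\lambda\in(0,1]$ the function $\lambda\hl+(1-\lambda)H_n$ satisfies the
hypotheses of Proposition~\ref{prop:ver} once $n$ is large.

As $n\to\infty$ and then $\lambda\to0$, these functions converge to
$H(\max\{y,y_0\})$. This limit is at least $\hu(y)$ by definition and at most
$\hu(y)$ by the first part of the proof. \eproof

\noindent\textbf{Proof of Corollary~\ref{cor:patient}}: Since
$\E^yX_{jt}=ye^{-\delta_jt}$,
\[
0\le r\hl_i(y)-q_i^*(0)\le\frac{rL_ib_j}{r+\delta_j}.
\]
As $r\to0$, we thus have $r\hl_i\to\underline v_i$ uniformly, and also
$m_i\to\overline v_i$. Theorem~\ref{thm:main} gives the claims on existence.
Under \eqref{eq:star}, Proposition~\ref{prop:ver} applies to
$h_i=\hl_i+\Delta_i$, and \eqref{eq:slope} gives
\begin{equation}\label{eq:near}
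\frac{m_i}{r}-\frac{L_i(b_j-y)}{r+\delta_j}\le\hl_i(y)+\Delta_i\le\hu_i(y)
\le\frac{m_i}{r}.
\end{equation}
So $r\hu_i\to\overline v_i$, and Theorem~\ref{thm:payoff} completes (i).

For any feasible controls, It\^o's formula shows that player $i$'s payoff
equals $k_ix_i+\E^x\int_0^\infty e^{-rt}q_i(Z_t)dt$. Under the hypotheses of
(ii), the sum of the payoffs is at most $\sum_i(k_ix_i+m_i/r)$. The claim
follows from \eqref{eq:near}. \eproof

\noindent\textbf{Proof of Theorem~\ref{thm:one}}: Take a regular control MPE
with $C^2$ payoffs. Fix $i$, and put $G=V_i-k_ix$ and $F=q_i-rG$, so that
$G'=-w_i$ and $F'=q_i'+rw_i$. Let $(\alpha,\beta)$ be a component of
$\{w_i>0\}$. By Lemma~\ref{lem:nec}, nobody contributes there and
$\A G+q_i=0$. Equivalently,
\[
(w_i/S')'=2F/(\sigma^2S')\qquad\text{on }(\alpha,\beta).
\]
At an endpoint that lies in $I$ we have $w_i=w_i'=0$, and hence $F=0$.

We claim that $\beta=b$. Suppose that $\beta<b$. If $\beta>x_i^*$, then
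$F'(\beta)<0$, so $F>0$ just below $\beta$. Then $w_i/S'$ increases to zero
at $\beta$, which contradicts $w_i>0$. So $\beta\le x_i^*$. Now $F$ is
strictly increasing on $(\alpha,\beta)$, which forces $\alpha=a$. On
$(a,\beta)$ we have $q_i\le q_i(\beta)=rG(\beta)$. Hence the process
$e^{-rt}[G(X_t)-G(\beta)]$, started at $x<\beta$ and stopped at $\tau_\beta$,
is a nonnegative local submartingale. Before $\tau_\beta$ it is at most
$e^{-rt}(C+k_iX_t^-)$, and afterwards it is zero. By (K1), $G(x)\le G(\beta)$.
This again contradicts $w_i>0$, and the claim follows.

Thus $\{w_i>0\}$ is empty or is an interval $(\alpha,b)$. If $\alpha=a$, nobody
ever contributes, so $U_i=V_i$ has slope below $k_i$ everywhere. This
contradicts $U_i'=k_i$ on $(a,\theta_i]$. If $\alpha>a$, then
$V_i=R\pi_i+A\phi+B\psi$ on $(\alpha,b)$. The function $R\pi_i$ is increasing
and $R\pi_i\le V_i\le\sup\pi_i/r$, so both are bounded near $b$. Hence $B=0$.
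As $V_i'(\alpha)=k_i$ and $V_i''(\alpha)=0$, we get $\alpha=\theta_i$.

So $K_i$ is either $I$ or $(a,\theta_i]$. Since $\theta_1\ne\theta_2$,
Lemma~\ref{lem:nec}(iii) gives $K_1=K_2=I$, that is, $V_i=k_ix+c_i$. Payoffs
are bounded above, so $b<\infty$. This proves (i).

Lemma~\ref{lem:nec}(ii) gives $u_j=(rc_i-q_i)/k_i$, and $u_j\ge0$ gives
$rc_i\ge q_i(x_i^*)$. The last inequality in \eqref{eq:c} says that the
Lipschitz drift $D=\mu+u_1+u_2$ satisfies $D(b)\le0$. If it failed, then
$D\ge\eta$ on $[b-\eta,b)$ for some $\eta>0$. Let $\tau$ be the hitting time
of $b-\eta$. For $x>b-\eta/2$, the state stays below $b$, so comparison gives
\[
b-x\ge\E^xZ_{\tau\wedge1}-x\ge\eta\,\E^x[\tau\wedge1]
\ge\eta\,\E^{b-\eta/2}[\tau\wedge1]>0.
\]
Letting $x\to b$ yields a contradiction. Hence \eqref{eq:c} is necessary.

Conversely, suppose that $b<\infty$ and that \eqref{eq:c} holds. The rates are
nonnegative and Lipschitz. We have $\sigma(b)=0$, since otherwise $X$ could
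reach $b$. Whether one player or both use their rates, the drift is at most
$C(b-x)$. The logarithmic argument in the proof of Proposition~\ref{prop:ver}
keeps $Z$ below $b$, and $Z\ge X$ keeps it above $a$. For any feasible
deviation, the local martingale in that proof can be formed with
$V_i=k_ix+c_i$. Because $X\le Z<b$, conditions (K1) and (K2) justify the
passage to the limit. Every feasible strategy yields $k_ix+c_i$, which proves
(ii).

For any feasible controls, It\^o's formula for $e^{-rt}Z_t$ shows that the
weighted sum of the payoffs is $x+\E^x\int_0^\infty e^{-rt}P(Z_t)dt$. Under
the hypothesis of (iii), this is at most $x+P(b)/r$. If the last inequality in
\eqref{eq:c} binds, then $r\sum_ic_i/k_i=P(b)-rb$. The equilibrium sum is then
$x+P(b)/r-(b-x)$. \eproof

\noindent\textbf{Verification of Example 2}: Let $k\in\{1,9/10\}$ and drop the
player index. Then
\[
q(x)=(1-k)x-k-\tfrac14\sqrt{1+x^2}.
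\]
The derivative $q'$ is strictly decreasing, has a positive limit at $-\infty$,
and is negative at $3$. So $q$ has a single critical point, which is its peak,
and $q\to-\infty$ at $-\infty$. This also gives (K4). The profit is Lipschitz
with $\pi'\ge3/4$, and it is bounded above on $I$. In particular,
$P'=\frac{19}{9}\pi'-1>0$.

The logarithmic argument keeps $X$ below $3$. We have $X_t=x-t+M_t$ for a
continuous martingale with $\langle M\rangle_t\le t$, so $\sup_te^{-t}|X_t|$
is integrable and $\E^x|X_t|\le|x|+t+\sqrt t$. Thus Assumption~\ref{as:1},
(K1), and (K2) hold.

We turn to the limits in (K3). On $(-\infty,2]$, up to positive factors,
\[
S'(x)=e^{2x},\qquad\psi(x)=e^{(1+\sqrt3)x},\qquad
\phi(x)=e^{(1-\sqrt3)x}+C\psi(x).
\]
Also, $R\pi(x)\le x-1$ and $|R\pi(x)|\le C(1+|x|)$. The remaining limits at
$-\infty$ follow.

At $b=3$ we have $S'\to\infty$. Lemma~\ref{lem:bdry} gives
$\phi'(3)=-\phi(3)<0$ and $(Rq)'(3)=q(3)-(Rq)(3)$. So $q\phi'/S'\to0$, and
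$\lim(Rq)'/\phi'>0$ is equivalent to $(Rq)(3)>q(3)$. Let $T$ be an independent
exponential time with mean one. Then $(Rq)(x)=\E^xq(X_T)$, $\E^xX_T=x-1$, and
$\E^xX_T^2\le(x-1)^2+2$. By Jensen's inequality,
\[
(Rq)(3)-q(3)\ge\frac{\sqrt{10}-\sqrt7}{4}-(1-k)>0.12-0.1>0.
\]
This completes (K3).

Finally, suppose that $\theta_1=\theta_2=\theta$. The players have the same
$R\pi$, so their threshold conditions give
$(A_1-A_2)\phi'(\theta)=k_1-k_2\ne0$ and $(A_1-A_2)\phi''(\theta)=0$. Hence
$\phi''(\theta)=0$. But \eqref{eq:Gamma} with $f=\phi$ gives
\[
\tfrac12\sigma(y)^2\phi''(y)=-\int_y^3\phi'(z)\frac{S'(y)}{S'(z)}\,dz>0
\]
for every $y\in I$. Therefore $\theta_1\ne\theta_2$. \eproof

\end{document}
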